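# Learning Equational Theories from Hints on Shortest Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hint is an intermediate term of a derivation, supplied by the teacher on request. Arimura, Sakamoto and Arikawa learned terminating rewriting systems with a number of hints linear in the length of derivations. We drop termination. We assume that hints come from shortest derivations, and we count queries rather than time. Our main result is a deterministic algorithm that, given $N$, exactly learns every equational theory axiomatized in $N$ bits with $O(N\log l+N^3)$ equivalence and hint queries. Here $l$ bounds the shortest proofs of the counterexamples, and the theory may be undecidable. The method extends to oriented systems in which every term has finitely many descendants and every step on a cycle can be undone in $\kappa$ steps. It then costs a factor $\kappa$, and $l$ must bound the distances among descendants. We also prove lower bounds for deterministic learners whose hypotheses use the given signature and have fewer than $2^{\lfloor l^{1/3}\rfloor}$ rules. For $N$ not too small, the term $N\log l$ and the factor $\kappa$ are each nearly optimal, and hints from arbitrary proofs leave the problem exponentially hard.

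## 1 Introduction

This paper asks how many queries are needed to learn an *equational theory* from its consequences. Such a theory is given by finitely many axioms, for instance

$$
\left\{\ (x\cdot y)\cdot z \Leftrightarrow x\cdot(y\cdot z),\qquad 1\cdot x\Leftrightarrow x,\qquad x^{-1}\cdot x\Leftrightarrow 1\ \right\},
$$

which may be applied in both directions. Algebraic specifications and finitely presented monoids and groups are of this form. The word problem may be undecidable, and a short equation may have only enormously long proofs.

Our model is learning from entailment [7], with the equivalence queries and requests for hints of Angluin [1, 2]. Arimura, Sakamoto and Arikawa [3] brought this model to term rewriting, which they viewed as a fragment of equational logic. They learn a terminating system of $m$ rules with $O(mn)$ equivalence queries and $O(mn\max(n,l))$ requests for hints, where $n$ and $l$ bound the size and the derivation length of counterexamples. Their learner splits a derivation until one step remains, and a teacher can make each split remove only one step.

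We show that a different use of hints handles all of equational logic, with an exponentially better dependence on $l$. There are two qualifications. Hints must come from shortest derivations, and we prove that arbitrary hints do not suffice. Also, our algorithms are effective but do not run in polynomial time. Thus our results do not subsume those of [3].

Exact learning of a restricted class of equational theories is studied by Caulfield [4]. The work closest to our method is that of Emamjomeh-Zadeh, Kempe and Singhal [6]. They find a vertex of a *known* finite undirected graph by querying medians, when each reply is an edge on a shortest path to that vertex. They also treat directed graphs in which every edge lies on a short cycle, and observe that a long directed cycle is hard. We use their triangle inequality argument and both of these further ideas.

In our setting the graph is infinite and is itself the unknown, so every candidate has its own metric. The lower bound involving $\log l$ shows that this difference has a real cost. We also borrow candidate elimination from [8, 9, 12], the merging of rules by least generalization from [3, 14], and the practice of hiding secret words in lower bounds from [2, 11].

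In Section 3 we learn every equational theory of size at most $N$ with $O(N\log l+N^3)$ queries. In Section 4 we treat oriented systems with finitely many descendants and bounded return length. These include systems that terminate modulo associativity and commutativity, which model the unranked and unordered trees asked about in [3]. Section 5 proves the lower bounds, for deterministic learners with a mild bound on the number of rules in a hypothesis. Section 6 concludes.

## 2 Preliminaries

We use the standard notions of term rewriting [5]. Logarithms are to base 2, and $(a)_+=\max(a,0)$.

### 2.1 Terms and rules

Let $\Sigma$ be a finite signature containing a constant. A *rule* $s\Rightarrow t$ is a pair of distinct terms. A rule $B$ *subsumes* $C$ if $C=B\sigma$ for some substitution $\sigma$. Any two rules have a computable *least generalization* $lg(C,D)$ [14]. It subsumes both rules, and it is subsumed by every rule that subsumes both.

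For rules $B=(s\Rightarrow t)$ and $C$, write $B\sqsupseteq C$ if $C=(c[s\sigma]\Rightarrow c[t\sigma])$ for some context $c$ and substitution $\sigma$. Up to renaming of variables, $\sqsupseteq$ is a partial order with finitely many elements above each rule.

### 2.2 Rewriting systems

**Definition 1** A *system* $H$ is a finite set of rules. A rule $C$ is an *$H$-step* if $B\sqsupseteq C$ for some $B\in H$. The *distance* $d_H(u,v)$ is the least number of $H$-steps leading from $u$ to $v$, or $\infty$ if there is no such derivation. We put $\mathbf M(H)=\{(u,v)\mid d_H(u,v)<\infty\}$.

**Definition 2** A system is *equational* if it is closed under reversing rules. It is *strict* if every variable on the right of a rule also occurs on its left.

For equational $H$, the relation $\mathbf M(H)$ is the equational theory axiomatized by $H$. We write $s\Leftrightarrow t$ for a rule together with its reverse. Equational systems need not be strict, as the example in Section 1 shows.

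The *size* $\|H\|$ is the length of a binary encoding in which a function symbol takes $O(1)$ bits and the $i$-th variable takes $O(\log(i+1))$ bits. There are fewer than $2^{N+1}$ systems of size at most $N$, and each has at most $N$ rules.

### 2.3 The learning model

The learner must find a system $H$ with $\mathbf M(H)=\mathbf M(H_*)$ for an unknown target $H_*$. All hypotheses are systems over $\Sigma$.

**Definition 3** An *equivalence query* $EQ(H)$ returns "yes" if $\mathbf M(H)=\mathbf M(H_*)$. Otherwise it returns a *counterexample* from the symmetric difference, which is *positive* if it belongs to $\mathbf M(H_*)$.

**Definition 4** For a system $G$, the *legal* answers to a *request for hint* $RQ(u,v)$, where $u\ne v$, are as follows.

- If $d_G(u,v)=\infty$, the answer is "no".
- If $d_G(u,v)=1$, the answer is "subsumed" when a rule of $G$ subsumes $u\Rightarrow v$, and "step" otherwise.
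- Otherwise the answer is any *hint* $z\notin\{u,v\}$ with $d_G(u,z)+d_G(z,v)=d_G(u,v)$.

The teacher chooses adversarially among the answers legal for $H_*$.

This is the query of [3], restricted to shortest derivations. It also answers membership and subsumption queries. The hint need not be near the middle of a derivation, and distances greater than one are not disclosed. We write $l\ge2$ for a bound on $d_{H_*}(E)$ over the positive counterexamples $E$ received. Our learners do not know $l$.

## 3 Learning algorithm for equational theories

### 3.1 Basic strategy

The learner works in phases. A phase has parameters $N$ and $L$, where $L$ is a guess for $l$. It maintains a set $V$ of *candidates*, and it fails as soon as $V$ is empty. Since candidates may have undecidable theories, we eliminate them only on the evidence of short derivations.

**Definition 5** An answer to $RQ(C)$ *refutes* a candidate $G$ if it is not legal for $G$, and either $d_G(C)\le 2L$ or the answer is "step" or "subsumed". The procedure $Ask(C)$ poses $RQ(C)$, deletes the refuted candidates, and returns the answer.

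The learner looks for a pair on which *every* answer is useful, in that it either confirms a new step or refutes many candidates. This pair need not lie on any derivation of the counterexample in $H_*$. The main task is to prove that such a pair exists.

### 3.2 The learning algorithm

Fig. 1 shows one phase. A rule is *popular* if it is a $G$-step for more than half of the current candidates $G$. The procedure $Missing$, given in Section 3.3, returns a rule that is not an $H$-step and for which $Ask$ has answered "step" or "subsumed". The argument of $Lift$ is therefore always popular.

```
Algorithm Phase(N, L);
  V := all equational systems of size at most N;   F := ∅;
  /* H denotes F together with the reverses of its rules */
  while EQ(H) returns a counterexample E do begin
    delete from V every G with d_G(E) > L;
    D := Lift(Missing(E));
    while Ask(lg(C, D)) = "subsumed" for some C ∈ F do begin
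      F := F − {C};   D := Lift(lg(C, D));
    end
    F := F ∪ {D};
  end
  return H;

Procedure Lift(D);
  repeat
    B := a ⊒-maximal popular rule with B ⊒ D;
  until Ask(B) = "subsumed";
  return B;
```

**Fig. 1.** One phase of the learner for equational theories.

**Lemma 1.** *Throughout a phase, every $H$-step is a step of $H_*$ and of every candidate, and $|F|\le|H_*|$. The phase calls $Missing$ $O(N^2)$ times and makes $O(N^3)$ queries outside these calls.*

*Proof.* Every member of $F$ was answered "subsumed", so the target and all candidates subsume it. This proves the first claim, and shows that all counterexamples are positive.

The least generalization of any two members of $F$ received a different answer. Hence no rule of the target, or of a candidate, subsumes two members. Thus $|F|\le|H_*|$ and $|F|\le N$.

An unsuccessful query in $Lift$ at least halves $V$. Indeed, "no" and any hint refute all candidates for which $B$ is a step. If the answer is "step", the sides of $B$ have the same root and differ in exactly one argument. The pair $B'$ of these arguments is a step of every survivor. It lies strictly above $B$, so it was not popular. There are therefore $O(N)$ such queries.

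Next consider the removal of a rule $C$ from $F$. The current $D$ lies above the last result of $Missing$, and $C$ does not. Hence $lg(C,D)$ lies strictly above $C$. It was therefore unpopular just before the query with which $Lift$ returned $C$, whereas it is now a step of every candidate. So $\log|V|$ has fallen by at least one during this interval of time.

At most $N+1$ such intervals overlap at any moment, one for each member of $F$ and one for the rule being processed. Since $0\le\log|V|\le N+1$, there are at most $(N+1)^2$ removals, and hence $O(N^2)$ insertions. This also bounds the number of equivalence queries and of calls to $Missing$ and $Lift$. Finally, each scan of $F$ costs at most $N$ queries and ends in a removal, an insertion, or failure. □

### 3.3 Finding a missing step

Fix a nonempty $V$, a system $H$ whose steps are steps of every candidate, and a number $\delta>0$. Thus $d_G\le d_H$ for all $G\in V$. The next definition and lemma do not assume that the systems are equational.

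**Definition 6** A pair $(u,v)$ is *open* if $d_H(u,v)\ge2$, possibly infinite. The answer "no", or a hint $z\notin\{u,v\}$, is *safe* for the pair if it refutes fewer than $\delta|V|$ candidates. An open pair with no safe answer is *critical*. A set $\mathcal P$ of pairs is *closed* if, for every open $(u,v)\in\mathcal P$, either "no" is safe or there is a safe hint $z$ with $(u,z),(z,v)\in\mathcal P$.

The following lemma is the core of the paper. It says that if the teacher can answer safely throughout a set of pairs, then the hypothesis already derives every pair of the set that most candidates derive quickly.

**Lemma 2.** *Let $R$ be an integer with $2\le R\le2L$, and let $\rho\ge1$ satisfy $\delta(\rho+1)\log R<1/2$. Let $\mathcal P$ be a closed set such that*

$$\min(R,\,d_H(v,u))\le\rho\, d_H(u,v)\qquad\text{for all }(u,v)\in\mathcal P. \tag{1}$$

*If $(u,v)\in\mathcal P$ and $d_G(u,v)\le R/2$ for at least half of the candidates, then $d_H(u,v)<R$.*

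*Proof.* Let $\mathbb E$ denote the average over $G\in V$, and put $\phi(r)=\frac12\delta(\rho+1)\,r\log r$. We show by induction on the integer $r$ that

$$\mathbb E\,(r-d_G(u,v))_+\le\phi(r)\quad\text{whenever }(u,v)\in\mathcal P\text{ and }1\le r\le\min(R,d_H(u,v)). \tag{2}$$

This suffices. If the pair in the statement had $d_H(u,v)\ge R$, then (2) would give $R/4\le\phi(R)<R/4$.

For $r=1$ we have $u\ne v$, so the left side of (2) is zero. Let $r\ge2$, so that $(u,v)$ is open. If "no" is safe, then fewer than $\delta|V|$ candidates have $d_G(u,v)\le2L$. The left side is then at most $\delta r\le\phi(r)$.

Otherwise take a safe hint $z$ with $(u,z),(z,v)\in\mathcal P$. Put $\alpha=d_H(u,z)$ and $\beta=d_H(z,v)$. Then $\alpha,\beta\ge1$ and $\alpha+\beta\ge r$. Suppose first that $\alpha\le\beta$, and put

$$i=\min(\alpha,\lfloor r/2\rfloor),\qquad j=r-i.$$

We have $1\le i\le\alpha$. We also have $j\le\beta$: this is clear if $i=\alpha$, and otherwise $\beta\ge\alpha\ge\lceil r/2\rceil=j$.

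For a candidate $G$, write $a=d_G(u,z)$, $b=d_G(z,v)$ and $c=d_G(u,v)$. If $z$ does not refute $G$, then $c>2L$ or $c=a+b$. In both cases

$$(r-c)_+\le(i-a)_++(j-b)_+. \tag{3}$$

For every candidate, refuted or not, we claim that

$$(r-c)_+\le(j-b)_++(\rho+1)i. \tag{4}$$

If $i=\lfloor r/2\rfloor$, the left side is at most $r-1\le2i$. If $R\le\rho i$, it is at most $\rho i$. In the remaining case $i=\alpha$ and $R>\rho\alpha$, so (1) gives $d_G(z,u)\le d_H(z,u)\le\rho i$. Then $b\le\rho i+c$, which yields (4).

Apply (3) to the unrefuted candidates and (4) to the others. By induction,

$$\mathbb E\,(r-c)_+\le\phi(i)+\phi(j)+\delta(\rho+1)i.$$

The binary entropy function $h$ satisfies $h(x)\ge2x$ on $[0,1/2]$, by concavity. Hence

$$r\log r-i\log i-j\log j=r\,h(i/r)\ge2i,$$

and the preceding bound is at most $\phi(r)$. The case $\beta<\alpha$ is the mirror image, using $a\le c+d_G(v,z)$ and (1) for $(z,v)$. □

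The point of (4) is that a refuted candidate is charged only for the *smaller* part of a split. A long sequence of unbalanced hints therefore does no more harm than a short sequence of balanced ones.

**Procedure Missing.** Put $\delta=1/(5\log 2L)$. Search breadth first from the pair $E$, as follows. If a pair $(u,v)$ is not open, or if "no" is safe for it, it has no children. Otherwise, if it has a safe hint, its children are $(u,z)$ and $(z,v)$, where $z$ is the first safe hint in a fixed enumeration by size.

At the first critical pair $C$, call $Ask(C)$. If the answer is "step" or "subsumed", return $C$. Otherwise restart the search with the new $V$.

Only hints whose variables occur in $u$ or $v$ need be enumerated. Replacing the other variables of $z$ by a constant increases neither $d_G(u,z)$ nor $d_G(z,v)$, so it preserves legality.

**Lemma 3.** *Every search reaches a critical pair. All calls of $Missing$ in a phase together make $O(N\log 2L+N^2)$ queries.*

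*Proof.* If a search met no critical pair, the pairs it visits would form a closed set containing $E$. Since $H$ is equational, (1) holds with $\rho=1$. Every candidate has $d_G(E)\le L$, so Lemma 2 with $R=2L$ gives $E\in\mathbf M(H)$. This is impossible for a positive counterexample.

Each query either ends a call or deletes at least a $\delta$ fraction of $V$. There are $O(N^2)$ queries of the first kind by Lemma 1, and $O(N/\delta)$ of the second. □

### 3.4 Correctness and query complexity

With non-strict rules a term can have infinitely many successors, so effectiveness needs an argument. We use the theorem of Jeż [10] that context unification over a finite signature is decidable. This is the problem of solving an equation between terms that contain variables for terms and for one-hole contexts. Its connection with rewriting steps is due to [13].

**Lemma 4.** *It is decidable whether $d_G(u,v)\le r$, and whether a given pair has a safe answer.*

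*Proof.* Consider finitely many upper bounds on distances between given or unknown terms, possibly for different systems. Regard the variables of the given terms as constants, and try all sequences of rules within the bounds. An application of $s\Rightarrow t$ leading from $y$ to $y'$ is expressed by $y=X(s)$ and $y'=X(t)$. Here $X$ is a fresh context variable, and the variables of the rule are renamed apart.

A new binary symbol combines these equations into one. If a solution uses that symbol, replace each subterm headed by it with its first argument. Every step becomes a step or an equality, so the upper bounds still hold. Satisfiability of the bounds is therefore decidable.

This decides $d_G(u,v)\le r$, and hence whether any given answer is safe. Suppose that "no" is not safe. A safe hint exists exactly when, for all but fewer than $\delta|V|$ of the candidates with $d_G(u,v)\le2L$, we can choose positive integers $a_G+b_G=d_G(u,v)$ such that the bounds

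$$d_G(u,z)\le a_G,\qquad d_G(z,v)\le b_G$$

have a common solution $z$. There are finitely many choices to test. □

**Theorem 1.** *There is a deterministic algorithm that, given $N$, exactly identifies every equational system $H_*$ with $\|H_*\|\le N$ using*

$$O(N\log l+N^3)$$

*equivalence queries and requests for hints on shortest derivations. Every hypothesis consists of at most $|H_*|$ instances of target rules and their reverses. With at most $\log w$ further queries, all terms in queries can be kept of size at most $2w$, where $w$ is the size of the largest term supplied by the teacher.*

*Proof.* Run $Phase(N,L)$ with $L=2^{N^2}$, and square $L$ after each failure. By Lemmas 1, 3 and 4, each phase is effective and ends after $O(N\log L)$ queries.

A phase that returns a hypothesis has received "yes". Since $Ask$ never deletes the target, a phase can fail only after a counterexample of distance greater than $L$. Thus the last phase has $\log L\le\max(N^2,2\log l)$. The costs of the phases form a geometric series, which gives the bound.

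For the last claim, let the search consider only hints at most twice as large as the largest term received so far. When neither "no" nor such a hint is safe for an open pair, query that pair. If the reply is a safe hint, leave $V$ unchanged and resume the search. The first safe hint is now within reach, and the largest size received has more than doubled. Treat any other reply as before.

The modified search follows the original one, so it is finite, and at most $\log w$ queries are wasted in total. Neither $Lift$ nor $lg$ increases the size of a term. □

If $N$ is unknown, run $Phase(q,2^{q^2})$ for $q=1,2,4,\ldots$. Lemmas 1 and 3 do not assume that the target is a candidate, so this takes $O(N^3+\log^{3/2}l)$ queries.

## 4 Learning rewriting systems with cycles

For arbitrary oriented systems, Fig. 1 gives a bound linear in $l$. Let $V$ contain all systems of size at most $N$, put $H=F$ and $L=1$, and omit the deletion after $EQ$. Let $Missing$ split $E$ completely into steps, which takes fewer than $2l$ queries, and return one that is not an $H$-step. The proof of Lemma 1 is unchanged and gives $O(N^2l+N^3)$ queries.

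We now recover the logarithmic bound when cycles are short.

**Definition 7** A term $v$ is a *descendant* of $u$ in $H$ if $d_H(u,v)<\infty$. A system is *quasi-terminating* if every term has finitely many descendants. It has *return length* at most $\kappa$ if every step $u\Rightarrow v$ with $d_H(v,u)<\infty$ has $d_H(v,u)\le\kappa$. The *diameter* of a term $s$ is the largest finite distance between two descendants of $s$.

Let $l^*\ge2$ bound the diameters, in $H_*$, of the left sides of the positive counterexamples.

*Example 1.* Unranked trees can be written with an associative constructor, and unordered trees with one that is also commutative. Take these axioms together with any strict rules that terminate modulo them. The rules may copy, delete and compare subtrees. The union is quasi-terminating by König's lemma. Only the axioms occur on cycles, so the return length is at most 1. In this representation, rearrangements of a tree count as steps and can appear in hints.

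We modify Fig. 1 as follows. Candidates are the strict systems of size at most $N$, and $H=F$. On a counterexample $(s,t)$, keep $G$ only if:

- $t$ is a descendant of $s$;
- $s$ has finitely many descendants and diameter at most $L$;
- the return length among these descendants is at most $\kappa$.

Strict systems are finitely branching, so these conditions are decided by exploring $L+1$ steps from $s$. We may replace $\kappa$ by $\min(\kappa,L)$. Put $\delta=1/(7\kappa\log2L)$.

Write $u\le_G v$ if $(s,u),(u,v)\in\mathbf M(G)$. This is a finite relation, and two queries decide whether $u\le_{H_*}v$. Call a pair *contested* if the fraction of candidates with $u\le_Gv$ lies in $[\delta,1-\delta]$. Write $u\le v$ if that fraction exceeds $1-\delta$.

The new $Missing$ repeats the following. If some pair is contested, it decides that pair and deletes the candidates that disagree. Otherwise it calls $Ask$ on a critical pair with $u\le v$, and returns the pair if the answer is "step" or "subsumed".

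**Lemma 5.** *If no pair is contested, then some pair with $u\le v$ is critical.*

*Proof.* Suppose not. Since $\delta\le1/7$, a pair that holds for more than a $1-2\delta$ fraction of the candidates belongs to $\le$. In particular, $\le$ is transitive. Write $u\sim v$ if $u\le v$ and $v\le u$.

Let $(u,v)$ be open with $u\le v$. More than a $1-\delta$ fraction of the candidates have $u\le_Gv$, and hence $d_G(u,v)\le L$. So its safe answer is a hint $z$. More than a $1-2\delta$ fraction have $u\le_Gz\le_Gv$, whence $u\le z\le v$. Consequently, a subset of $\le$ is closed if it contains $(u,z)$ and $(z,v)$ whenever it contains $(u,v)$ and $u\le z\le v$.

We apply Lemma 2 three times with $\rho=2\kappa$. Its numerical condition holds because $\delta(2\kappa+1)\log2L\le3/7$.

First take $\mathcal P$ to be $\le$ and $R=2\kappa$, so that (1) is trivial. Let $y\Rightarrow y'$ be an $H$-step with $y\sim y'$. For most candidates this step lies on a cycle of descendants of $s$, so $d_G(y',y)\le\kappa$. Hence $d_H(y',y)<2\kappa$. Now let $u\sim v$. Every term $y$ on an $H$-derivation from $u$ to $v$ satisfies $u\le y\le v$, and therefore $y\sim u$. Reversing the derivation step by step gives

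$$d_H(v,u)\le2\kappa\, d_H(u,v)\qquad\text{whenever }u\sim v. \tag{5}$$

Second, take $\mathcal P$ to be $\sim$ and $R=2L$. Condition (1) follows from (5). We conclude that $u\sim v$ implies $(u,v)\in\mathbf M(H)$.

Third, let $A<B$ be classes of $\sim$ with no class between them. Suppose that $A\times B$ is disjoint from $\mathbf M(H)$. The set $A^2\cup B^2\cup(A\times B)$ is closed. It satisfies (1), by (5) and because $d_H=\infty$ on $A\times B$. Lemma 2 with $R=2L$ gives a contradiction. So some pair of $A\times B$ is in $\mathbf M(H)$, and by the second application all of them are.

There are finitely many classes, so all of $\le$ is contained in $\mathbf M(H)$. But $s\le t$, and $(s,t)$ is a positive counterexample. □

**Theorem 2.** *There is a deterministic algorithm that, given $N$ and $\kappa\ge1$, exactly identifies every strict quasi-terminating system of size at most $N$ and return length at most $\kappa$ using $O(\kappa N\log l^*+N^3)$ equivalence queries and requests for hints on shortest derivations.*

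*Proof.* By Lemma 5, $Missing$ can always proceed. Each iteration makes at most two queries, and either returns or deletes a $\delta$ fraction of $V$. With Lemma 1, a phase costs $O(\kappa N\log2L+N^3)$ queries. The target survives when $L\ge l^*$. Start with $L=2^{\lceil N^2/\kappa\rceil}$, square $L$ after each failure, and sum as in Theorem 1. □

## 5 Lower bounds

### 5.1 Gadgets and the adversary

Let $\Sigma_0$ consist of a constant $e$, unary symbols $0$ and $1$, and a symbol $f$ of arity four. We write chains of unary symbols as words. Every rule of our targets has the form

$$f(\alpha_1,\ldots,\alpha_4)\Rightarrow f(\beta_1,\ldots,\beta_4).$$

For each $i$, the terms $\alpha_i$ and $\beta_i$ are words followed either both by $e$, or both by a variable used only in argument $i$.

The *state* of an occurrence of $f$ consists of the four maximal words that begin its arguments, with a record of which are followed by $e$. Whether a rule applies depends only on this state, and applying it changes only the words of this state. So $d(u,v)=\infty$ unless $u$ and $v$ agree outside these words. If they do agree, $d(u,v)$ is the sum of the distances between corresponding states.

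Let $K=2^k$ with $k\ge3$. A *gadget* is a family of systems indexed by *passwords* $p\in\{0,1\}^k$. On each side of each rule, the first argument is a ground word called a *control*. The *public* controls $\mathsf S,\mathsf T$ are fixed words. Every other control is *secret*, and consists of its own fixed-length code followed by $p$. A state is public if its control is.

For given $n$ and $l$ we require three properties.

- **(G1)** A pair of distinct public states is underivable for every $p$, or is a step for every $p$, or is derivable for every $p$ and has a hint that is legal for all but at most four passwords.
- **(G2)** If a pair of public states is derivable and the third word is not followed by $e$, then the states differ only in the second word.
- **(G3)** For each $x\in\{0,1\}^n$ there is a ground pair $E_x$, with left side of the form $f(\mathsf S,c,xe,e)$ and no other occurrence of $f$ on that side, whose distance is at most $l$ for every $p$. Its sides differ outside the second argument.

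We form targets as unions of $g$ *copies* of a gadget with independent passwords. Copies are distinguished by prefixing their controls with an index of $\lceil\log g\rceil$ bits.

**Lemma 6.** *Suppose a deterministic learner identifies all such targets, and its hypotheses and output have fewer than $2^n$ rules. Then it can be forced to make $g(K-5)/4$ queries by a teacher whose positive counterexamples are all of the form $E_x$.*

*Proof.* The teacher keeps a set of possible passwords for each copy, such that every combination is consistent with all answers so far. A copy is *live* while it has at least six passwords. When it has fewer, the teacher fixes one of them. We show how to answer while some copy is live, discarding at most four passwords of one copy per query.

Consider $RQ(u,v)$. If no remaining target derives the pair, answer "no". Otherwise inspect the pairs of corresponding states that differ. Each belongs to a single copy. If one of them contains a secret control of a live copy, discard the password in that control and answer "no".

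In the remaining case, every remaining target derives $(u,v)$, by (G1). If at least two states differ, return $u$ with one state replaced by its counterpart in $v$. This is legal because distances add. If exactly one state differs, answer truthfully when its password is fixed, and use (G1) otherwise. A step is "subsumed" exactly when it takes place at the root.

Consider $EQ(H)$. If some rule of $H$ would receive "no" above, act accordingly and return that rule as a negative counterexample. Otherwise every rule of $H$ is derivable in every remaining target. Choose $x\in\{0,1\}^n$ such that $xe$ is not the third argument of the left side of any rule of $H$. Return $E_x$ in a live copy.

To see that $E_x\notin\mathbf M(H)$, let a rule of $H$ apply to a term $f(\mathsf S,c,xe,e)$ of this copy, where $c$ is a ground word. Being derivable, the rule must apply at the root and have control $\mathsf S$ on its left. Its right side is public, because it is derivable for more than one password. By the choice of $x$, its third argument ends in a variable. By (G2) it changes only $c$. Thus no $H$-derivation reaches the right side of $E_x$.

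The same argument refutes any final output while a copy is live. Each copy stays live until at least $(K-5)/4$ queries have been spent on it. □

### 5.2 A gadget on the dyadic numbers

We read $k$-bit words as residues modulo $K$, least significant bit first. A rule containing $c$ and $c+1$ abbreviates $k+1$ rules. In these, the pair $(c,c+1)$ is $(1^j0w,\,0^j1w)$ for $0\le j<k$ and a variable $w$, or is $(1^ke,\,0^ke)$.

For $a,b\in\{0,1\}$ and $\bar b=1-b$, take the equations

$$
\begin{aligned}
f(\mathsf S,e,x,e)&\Leftrightarrow f(\mathsf A_b,0^ke,x,e),\\
f(\mathsf A_b,c,ax,y)&\Leftrightarrow f(\mathsf A_b,c+1,x,ay),\\
f(\mathsf A_b,pe,e,y)&\Leftrightarrow f(\mathsf B_b,e,e,y),\\
f(\mathsf B_b,e,x,ay)&\Leftrightarrow f(\mathsf B_b,e,ax,y),\\
f(\mathsf B_b,e,x,e)&\Leftrightarrow f(\mathsf C_b,e,x,e),\\
f(\mathsf C_b,e,bx,e)&\Leftrightarrow f(\mathsf C_b,e,x,e),\\
f(\mathsf C_b,e,\bar bx,e)&\Leftrightarrow f(\mathsf S,e,x,e).
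\end{aligned}
$$

The first five test the length of a word. If $|x|\equiv p\pmod K$, they join $f(\mathsf S,e,xe,e)$ to $f(\mathsf C_b,e,xe,e)$ by an unbranched path of length $2|x|+3$, called a *link*. Otherwise they only attach dead ends to these states, which we ignore.

There are no links when the third word is not followed by $e$. It follows that a public state not of the form $f(\mathsf S,e,xe,e)$ is connected to no other public state. This proves (G2).

For $x=a_j\cdots a_1$, identify $f(\mathsf S,e,xe,e)$ with the binary fraction $0.a_1\cdots a_j1$. We call it a *point* of *level* $\lambda=j+1$. Identify $f(\mathsf C_0,e,xe,e)$ and $f(\mathsf C_1,e,xe,e)$ with the *intervals* of length $2^{-\lambda}$ immediately to its left and right. These intervals also have level $\lambda$. The point is their *young* endpoint, and their other endpoint is *old*. Call $\lambda$ *active* if $\lambda-1\equiv p\pmod K$.

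The graph now has the following description.

- On each side of a point $o$, the last two equations join the intervals with old endpoint $o$ into a *ray*. The ray starts at $o$ and lists these intervals by increasing level. There are similar rays for $0$ and $1$, without an initial point.
- Each interval of active level $\lambda$ is joined to its young endpoint by a link of length $2\lambda+1$.

Fix an active level $\lambda$. Call its intervals *cells*, and call the points of level at most $\lambda$ *grid points*. The link of a cell, followed by the ray back to its beginning, is a path of length at most $3\lambda$. These paths concatenate to a path $P$ through all grid points in order. In particular, all points are connected.

The path $P$ contains every interval of level at most $\lambda$, in the part belonging to a cell next to the old endpoint of that interval. The rest of the graph consists of two kinds of pieces.

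- The points, smaller intervals and their links inside a cell are attached only to the two ends of the link of that cell.
- The links of active levels below $\lambda$ are *chords* of $P$. The chord of an interval joins the parts of $P$ belonging to its first and last cells.

**Lemma 7.** *For any points $u<v$ there is a point $z$ strictly between them that lies on a shortest path from $u$ to $v$ for all but at most four passwords.*

*Proof.* Choose $j$ with $2^{1-j}<v-u\le2^{2-j}$. There is a point $z$ of level exactly $j$ with $u<z<v$.

Fix $p$. Let $\lambda$ be the least active level with $\lambda\ge j$, and put $t=2^{\lambda-j}$. As $p$ varies, $\lambda-j$ takes each value in $\{0,\ldots,K-1\}$ once. Suppose that a shortest path $Q$ from $u$ to $v$ avoids $z$. We show that $\lambda-j\ge K-4$.

Without chords, $z$ would separate $u$ from $v$. Hence $\lambda-K\ge1$. Since $\lambda-K<j$, the point $z$ is interior to an interval $J$ of level $\lambda-K$. This interval has $2^K-1$ interior grid points, and no chord ends on $P$ between two of them. Any two of them therefore separate the part of the graph between them from the rest.

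Let $z'$ be an interior grid point of $J$ outside $[u,v]$. Exactly one of $u,v$ lies between $z$ and $z'$. Since $Q$ avoids $z$, it visits $z'$. The interval $[u,v]$ contains at most $4t+1$ grid points, so $Q$ visits at least $2^K-4t-2$ interior grid points of $J$.

To pass from one of these to another, $Q$ must traverse a link attached to the first point or to one of its rays. That link has active level greater than $\lambda-K$, hence at least $\lambda$. Its length therefore exceeds $2\lambda$. So the part of $Q$ between its first and last nodes on $P$ has length at least $2\lambda(2^K-4t-3)$.

These two nodes belong to cells whose interiors meet $[u,v]$. Such cells are consecutive and number at most $4t+2$, so $P$ joins the two nodes in at most $3\lambda(4t+2)$ steps. As $Q$ is shortest,

$$2(2^K-4t-3)\le3(4t+2).$$

Thus $2^K\le10t+6\le16t$, as required. □

Lemma 7 proves (G1). For (G3), let $E_x$ join the points of $x$ and $0x$, which differ by $2^{-n-2}$. Some level in $[n+2,\,n+1+K]$ is active, and its path $P$ gives

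$$d(E_x)\le3(n+1+K)\,2^{K-1}. \tag{6}$$

### 5.3 The bounds

**Theorem 3.** *There is a constant $\gamma$ with the following property. Let $N,l\ge\gamma$. Consider a deterministic learner over $\Sigma_0$ whose hypotheses and output have fewer than $2^{\lfloor l^{1/3}\rfloor}$ rules. Suppose that targets have size at most $N$ and positive counterexamples have distance at most $l$. Even if the learner knows all parameters, its worst-case number of queries is bounded below as follows.*

*(a) Let $\tau=\log\log l$ and $N\ge\gamma\tau^2$. Learning equational systems requires*

$$\Omega\!\left(\frac{N\log l}{\tau(\tau+\log N)}\right)\ \text{queries.}$$

*(b) Let $\gamma\le\kappa\le l/2$, $\tau=\log\kappa$ and $N\ge\gamma\tau^2$. Learning strict quasi-terminating systems of return length at most $\kappa$ requires*

$$\Omega\!\left(\frac{\kappa N}{\tau(\tau+\log N)}\right)\ \text{queries,}$$

*even when $l^*\le l$.*

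*(c) If hints may come from arbitrary repetition-free derivations, learning equational systems requires $2^{\Omega(N)}$ queries. In particular, this holds without hints.*

*Proof.* Put $n=\lfloor l^{1/3}\rfloor$. Each part applies Lemma 6 to a different gadget.

(a) Use the gadget of Section 5.2, with $K$ the largest power of two not exceeding $\frac12\log l$. For large $l$, the bound (6) is at most $l$. A copy has $O(k)$ rules of size $O(k+\log N)$, and $k\le\tau$. Thus $g=\Omega(N/(\tau(\tau+\log N)))$ copies, with $g\ge1$, fit in $N$ bits.

(b) Let $K$ be the largest power of two not exceeding $\kappa$, and take

$$
\begin{aligned}
f(\mathsf S,c,x,y)&\Rightarrow f(\mathsf S,c+1,x,y), &
f(\mathsf S,pe,x,e)&\Rightarrow f(\mathsf A,e,x,e),\\
f(\mathsf A,e,ax,y)&\Rightarrow f(\mathsf A,e,x,ay), &
f(\mathsf A,e,e,y)&\Rightarrow f(\mathsf T,e,e,y).
\end{aligned}
$$

These systems are strict and quasi-terminating. The only cycles of states are the counter cycles of length $K$, so the return length is $K-1$.

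Derivations between $\mathsf S$-states do not depend on $p$. The only other derivable pairs of distinct public states lead from $f(\mathsf S,ce,xe,e)$, with $|c|=k$, to $f(\mathsf T,e,e,x^Re)$, where $x^R$ is the reversal of $x$. They are derivable for every $p$, and incrementing the counter gives a legal hint unless $p=c$. This proves (G1) and (G2).

These pairs also serve as the $E_x$, and their left sides have diameter at most $K+n+1\le l$. The number of copies is estimated as in (a).

(c) For $\mathsf Q\in\{\mathsf S,\mathsf T\}$ and distinct $c,c'\in\{e,0e,1e\}$, take

$$
\begin{aligned}
f(\mathsf Q,c,x,y)&\Leftrightarrow f(\mathsf Q,c',x,y), &
f(\mathsf S,c,x,e)&\Leftrightarrow f(\mathsf A,c,x,e),\\
f(\mathsf A,c,ax,y)&\Leftrightarrow f(\mathsf A,c,x,ay), &
f(\mathsf A,c,e,y)&\Leftrightarrow f(\mathsf T,c,e,y).
\end{aligned}
$$

Apart from dead ends, a nontrivial component containing public states is either a public triangle, or two public triangles joined by three disjoint secret paths. Which public states are connected does not depend on $p$. For states in opposite triangles, a public neighbor of the first lies on a repetition-free derivation to the second. Hence (G1) holds for the relaxed hints, and the proof of Lemma 6 applies unchanged.

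Two triangles are joined only when the third word is followed by $e$, which gives (G2). The pairs leading from $f(\mathsf S,e,xe,e)$ to $f(\mathsf T,e,e,x^Re)$ have distance $n+2$, which gives (G3). The gadget has size $O(k)$, so we take one copy with $k=\Omega(N)$. □

## 6 Conclusion

With hints from shortest proofs, every equational theory of size at most $N$ is exactly learnable with $O(N\log l+N^3)$ queries. For the learners and parameters of Theorem 3, the term $N\log l$ is optimal up to a factor polynomial in $\log N$ and $\log\log l$. For unrestricted oriented systems, Theorem 3(b) with $\kappa=\lfloor l/2\rfloor$ shows that a nearly linear dependence on $l$ is unavoidable. The ability to undo a step thus makes an exponential difference to the cost of long derivations.

Our learners enumerate exponentially many candidates, and it remains to find natural classes in which a critical pair can be computed efficiently. We also do not know whether the term $N^3$ can be lowered, or whether hints from derivations within a constant factor of the shortest would suffice.
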